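# SMOOTHNESS AND FIRST ORDER CONDITIONS FOR DISCRETE TIME OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For fixed-time discrete control problems with convex velocity sets, the necessary conditions expressible through values and first derivatives along the optimal trajectory depend upon the smoothness of the problem. For every $k\ge1$ we give first order data, with two terminal equality constraints and state dimension $3k+6$, that occur at a local optimum of a $k$ times differentiable problem but of no $C^k$ problem. Other data separate $C^\infty$ problems from analytic ones. When the initial condition is linear and no control disturbs the optimal trajectory, as in these examples, two terminal equality constraints is the least number possible.

## Introduction

The discrete maximum principle has two classical proofs. Halkin [3] used Brouwer's fixed point theorem. Magnanti [8] used the implicit function theorem, which calls for continuous derivatives. Halkin [4] then showed that Brouwer's theorem gives the multiplier rule for functions that are only continuous near the optimum and differentiable at it. Hypotheses of this lighter kind have since been adopted in discrete time control [1]. Continuous differentiability thus appears to be merely the price of an elementary proof.

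We ask whether it is more than that. *Is there a first order necessary condition that is true under Magnanti's hypotheses and false under Halkin's?* By first order we mean a condition on the values and first derivatives of the given functions at the optimal states.

There is, even for problems with a free terminal state (Theorem 1). Moreover, with two terminal equality constraints, continuity of the $k$th derivative yields new *first order* conditions for every $k$ (Theorem 2). Analyticity yields still more (Theorem 3).

For problems with a linear initial condition, we also find two cases in which smoothness is immaterial. In the first, no control disturbs the trajectory and there is at most one terminal equality constraint (Theorem 4). In the second, the data are polyhedral, the trajectory determines the Jacobians, and all other constraints are terminal (Theorem 5).

The examples exploit the fact that several controls, with different Jacobians, may generate one trajectory. This freedom was used to strengthen the maximum principle by Kaśkosz and Łojasiewicz [7] in continuous time, and by Mardanov and Melikov [9] in discrete time. Testing a condition by building a problem with prescribed derivatives goes back at least to Gould and Tolle [2]. The closest analog we know is in bifurcation theory, where Ize [6] determined which linear parts force bifurcation for every nonlinearity; see also [11]. Removal of zeros of planar maps by $C^1$ perturbations was studied by Simon and Titus [10]. We know of no earlier result showing that first order optimality conditions change with each order of smoothness.

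We first fix notation and prove two lemmas. Superscripts on state vectors denote components, and $e_j$ is the $j$th unit vector. Convergence in $C^k$ means uniform convergence of all derivatives of order at most $k$. We identify $\mathbb C$ with $\mathbb R^2$. Throughout, $\chi$ is a $C^\infty$ function on $\mathbb R$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

**Lemma 1:** Let $\Psi(v,\zeta)$ and $\zeta_0(v)$ be $C^\infty$ maps. Suppose that $\Psi(v,\zeta_0(v))=0$ and that $\nabla_\zeta\Psi(v,\zeta_0(v))$ is nonsingular for $v$ in a compact box $S$. Let $\Psi_\varepsilon\to\Psi$ in $C^k$, $k\ge1$, near the graph of $\zeta_0$. Then for small $\varepsilon$ there are solutions $\zeta_\varepsilon(v)$ of $\Psi_\varepsilon(v,\zeta)=0$ with $\zeta_\varepsilon\to\zeta_0$ in $C^k(S)$. If $\Psi_\varepsilon$ is jointly analytic in $(\varepsilon,v,\zeta)$, including at $\varepsilon=0$, then $\zeta_\varepsilon$ is analytic in $(\varepsilon,v)$.

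**Proof:** Let $B(v)=\nabla_\zeta\Psi(v,\zeta_0(v))$. For small $\varepsilon$, the map $\zeta\mapsto\zeta-B(v)^{-1}\Psi_\varepsilon(v,\zeta)$ is a contraction of a ball of fixed small radius about $\zeta_0(v)$. Its fixed point tends uniformly to $\zeta_0(v)$, and is $C^k$, or analytic, by the implicit function theorem. Implicit differentiation gives convergence of the derivatives. ∎

**Lemma 2:** Let $k\ge1$, $S=[-1,1]^2$ and $\varphi(a,b)=b^k(a+ib)^{k+1}$.

(i) Every map $\psi:S\to\mathbb C$ sufficiently close to $\varphi$ in $C^k$ has a zero.

(ii) For $\delta>0$, the map
$$\varphi_\delta(a,b)=\big(b^k+i\delta^k\chi(b/\delta)\big)\big(a+ib+2\chi(b/\delta)\big)^{k+1}$$
has no zero in $S$. Also $\varphi_\delta-\varphi=\delta^k\,\Pi(a,b,b/\delta)$, where $\Pi(a,b,\sigma)$ is $C^\infty$ and vanishes for $|\sigma|\ge2$.

**Proof:** (i) Suppose that $\psi$ has no zero. Then $\gamma=\psi/(a+ib)^{k+1}$ has winding number $-(k+1)$ along the boundary of $S$. Hence $\operatorname{Re}\gamma$ vanishes at $2k+2$ or more boundary points.

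But $\gamma$ is $C^k$ close to $b^k$ there. On the sides $b=\pm1$, $\operatorname{Re}\gamma$ does not vanish. On each side $a=\pm1$, its $k$th derivative in $b$ is close to $k!$, so it has at most $k$ zeros by Rolle's theorem. This is a contradiction.

(ii) Either factor can vanish only when $b=0$. The factors are then $i\delta^k$ and $(a+2)^{k+1}$, which are nonzero. Finally, take
$$\Pi=(\sigma^k+i\chi(\sigma))(a+ib+2\chi(\sigma))^{k+1}-\sigma^k(a+ib)^{k+1}.\qquad∎$$

**Remark 1:** By a theorem of Whitney, every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function. Let $Z_+$ and $Z_-$ be closed sets containing $0$. Subtracting two such functions gives a $C^\infty$ function $R^*$ that is positive on $Z_+\setminus Z_-$, is negative on $Z_-\setminus Z_+$, and satisfies $R^*(0)=0$, $\nabla R^*(0)=0$.

## I. Problem Statement

Let $\Omega_0,\dots,\Omega_{T-1}$ be sets, let $X$ be a subspace of $\mathbb R^n$, and let $g$ take values in $\mathbb R^m$. We consider the problem of [8] with a linear initial condition:

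$$
\begin{aligned}
\max\ & g_0(x_T)\\
\text{subject to }\ & x_0\in X,\qquad g(x_T)=0,\\
& x_{t+1}=f_t(x_t,u_t),\quad u_t\in\Omega_t &&(t=0,\dots,T-1),\\
& q_t(x_t)\le0 &&(t=0,\dots,T).
\end{aligned}\tag{P}
$$

We translate the trajectory under study to the origin and discard inactive constraints. Thus $g_0$, $g$ and the $q_t$ vanish at $0$, and $0\in f_t(0,\Omega_t)$. The zero trajectory is *locally optimal* if no feasible process with sufficiently small states has $g_0(x_T)>0$. Our hypotheses are:

H1) $g$ and each $f_t(\cdot,u)$ are continuous near $0$ and differentiable at $0$.

H2) $f_t(x,\Omega_t)$ is convex for every $x$ and $t$.

H3) $g_0$ and the $q_t$ are differentiable at $0$.

Problems satisfying H1–H3 form the class $D$. Such a problem is of class $C^k$ ($1\le k\le\infty$), or analytic, if $g$ and each $f_t(\cdot,u)$ have that property near $0$. No uniformity in $u$ is required. The setting of [8] is the class $C^1$, together with rank conditions on the constraints that all of our examples satisfy.

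The *first order data* of P are $X$, the gradients $\nabla g_0,\nabla g,\nabla q_t$ at $0$, and the sets
$$J_t=\operatorname{conv}\{(f_t(0,u),\nabla_xf_t(0,u)):u\in\Omega_t\}.$$
They are *homogeneous* if $f_t(0,u)=0$ for all $t$ and $u$, that is, if no control disturbs the trajectory.

Data are *realizable* in a class if some problem of the class has these data and a locally optimal zero trajectory. A first order necessary condition for the class is a property shared by all of its realizable data. Two classes therefore have the same first order necessary conditions exactly when they have the same realizable data.

We shall specify data by writing down a *model*, whose constraints and objective are linear and whose dynamics are affine in the state and in the control separately. Adding a function of $x$ alone to $f_t$ preserves H2. If the added function is $o(|x|)$, it preserves the data as well.

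As in [8], we work with *mixtures*, which are finite convex combinations $F=\sum\theta_jf_t(\cdot,u_j)$. By H2, any trajectory generated by mixtures is also generated by controls. Every point of $J_t$ equals $(F(0),\nabla F(0))$ for some mixture $F$.

**Lemma 3 (Linearization Lemma):** Let P be of class $D$. Let $A_t(v)$ be affine in $v$, with $(0,A_t(v))\in J_t$ for $v$ in a box $V_t$. Then there are maps $F_t(\cdot,v)$, polynomial in $v$, that are mixtures for $v\in V_t$ and have the following property. Put
$$x_0=\varepsilon\xi_0,\qquad x_{t+1}=F_t(x_t,v_t),\qquad \xi_{t+1}=A_t(v_t)\xi_t .$$
As $\varepsilon\downarrow0$, uniformly for $(\xi_0,v_0,\dots,v_{T-1})$ in compact sets,
$$\frac{x_t}\varepsilon\to\xi_t,\quad \frac{g(x_T)}\varepsilon\to\nabla g\,\xi_T,\quad \frac{g_0(x_T)}\varepsilon\to\nabla g_0\,\xi_T,\quad \frac{q_t(x_t)}\varepsilon\to\nabla q_t\,\xi_t .$$
The first two quotients are continuous. In class $C^k$ they converge in $C^k$. In the analytic class they are jointly analytic, including at $\varepsilon=0$. The same holds from any starting time.

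**Proof:** Choose a mixture for each vertex of $V_t$ and interpolate multilinearly. Then $F_t(x,v)-A_t(v)x$ is a combination, with coefficients polynomial in $v$, of finitely many functions $R(x)=o(|x|)$. For each of them, $R(\varepsilon\xi)/\varepsilon\to0$ uniformly on compact sets.

If $R$ is $C^k$, the $j$th derivative of this quotient is $\varepsilon^{j-1}\nabla^jR(\varepsilon\xi)$, which tends to $0$ for $1\le j\le k$. If $R$ is analytic, so is the quotient. The constraints and the objective are treated likewise, and the lemma follows by composition. ∎

## II. First Order Conditions for Smooth Problems

We begin with a small example that answers the question of the introduction.

**Theorem 1:** There are data with $n=3$, $T=4$, a fixed initial state and no other state constraints that are realizable with everywhere differentiable functions but are not realizable in class $C^1$.

**Proof:** The model maximizes $x_4^1$, where $x_0=0$ and
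$$
\begin{aligned}
x_1&=u\,e_1, && u\in[0,1],\\
x_2&=\big(x_1^1,\ v+v',\ (v-v')x_1^1\big), && v,v'\in[0,1],\\
x_3&=x_2^3\,e_1,\\
x_4&=(c\cdot x_3)\,e_1, && c\in[-1,1]^3 .
\end{aligned}
$$
Subtract $x^3\chi(x^3/|x|^2)\,e_1$ from $f_2$. This function is $C^\infty$ away from $0$ and is $O(|x|^2)$. Every reachable $x_2$ satisfies $|x_2^3|\le|x_2|^2$, so now $x_3=x_4=0$ for all controls. The zero trajectory is optimal.

Next, take any $C^1$ problem with these data. The state $x_1=\varepsilon e_1$ is reachable. Let $F_0,F_+,F_-$ be mixtures corresponding to $(v,v')=(0,0),(1,0),(0,1)$. The states
$$z_\pm=(1-\varepsilon)F_0(\varepsilon e_1)+\varepsilon F_\pm(\varepsilon e_1)$$
are reachable at time $2$. They tend to $0$, and $z_+-z_-=2\varepsilon^2e_3+o(\varepsilon^2)$.

Fix $F=f_2(\cdot,u_2)$. Continuity of $\nabla F$ gives $F(z_+)-F(z_-)=2\varepsilon^2e_1+o(\varepsilon^2)$, so one of the two states leads to $x_3\ne0$. Choose $c\in\{-1,1\}^3$ to match the signs of $x_3$, and use a corresponding mixture. Then $g_0(x_4)=\sum_j|x_3^j|+o(|x_3|)>0$. ∎

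This argument uses only the first derivative. To distinguish the higher classes, we build Lemma 2 into the dynamics.

**Theorem 2 (Smoothness Hierarchy):** For every $k\ge1$ there are homogeneous data, with $n=3k+6$, $T=4$, one inequality constraint and two terminal equality constraints, such that:

(a) they are realizable with functions that are $k$ times differentiable everywhere;

(b) they are not realizable in class $C^k$.

**Proof:** Write
$$y=(\eta,y')=(\eta,r,y_1,\dots,y_k,z_1,\dots,z_k)\in\mathbb R^{k+2}\times\mathbb C^k,$$
and put $y_0=\eta$, $z_0=y_k$. For $(a,b)\in S=[-1,1]^2$, let $M(a,b)y\in\mathbb R^{3k+3}$ have the components
$$r-a\eta,\qquad y_j-by_{j-1},\qquad z_j-(a+ib)z_{j-1}\quad(j=1,\dots,k),\qquad (a+ib)z_k .$$
The first $3k+1$ real components are triangular in $y'$ with unit diagonal. They vanish exactly when $y'=\eta Y(a,b)$, for a certain polynomial map $Y$. In that case
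$$r=a\eta,\qquad y_1=b\eta,\qquad (a+ib)z_k=\eta\,\varphi(a,b).\tag{1}$$

Write states as $x=(x^1,x^2,x^3,x')$ with $x'\in\mathbb R^{3k+3}$. Let $X=\mathbb R^n$, and let $y$ consist of the first $3k+2$ components of $x_0$. The model is
$$
\begin{aligned}
x_1&=\big(\eta,\ \mu\eta,\ 0,\ M(a,b)y\big), && (a,b)\in S,\ \mu\in[-\tfrac14,1],\\
x_2&=\big(x_1^1,\ \lambda x_1^1-x_1^2,\ \lambda x_1^2,\ \lambda x_1'\big), && \lambda\in[-\tfrac14,1],\\
x_3&=\big(sx_2^2-\tfrac12x_2^1,\ x_2^3,\ sx_2^3,\ x_2'\big), && s\in[-1,1],\\
x_4&=\big(x_3^1,\ cx_3^1-x_3^2,\ cx_3^3,\ 0\big), && c\in[-2,2].
\end{aligned}
$$
We maximize $x_4^1$ subject to $\eta\ge0$ and $x_4^2=x_4^3=0$. Observe that
$$x_3=\Big(\eta\big(s(\lambda-\mu)-\tfrac12\big),\ \ \eta\lambda\mu,\ \ s\eta\lambda\mu,\ \ \lambda M(a,b)y\Big).\tag{2}$$
The states with $x_3^1>0$ form two sheets, according to the sign of $s$. We shall see that a $k$ times differentiable remainder can pull the sheets apart, whereas $C^k$ remainders cannot.

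*(a)* For $\eta>0$, set $\delta=e^{-1/\eta}$ and
$$R(y)=\eta\,\chi(r/\eta)\,(\varphi_\delta-\varphi)(r/\eta,\ y_1/\eta).$$
Set $R=0$ for $\eta\le0$. By Lemma 2(ii), $R$ is supported where $|r|\le2\eta$ and $|y_1|\le2\delta\eta$. By the chain rule, its derivatives of order $j$ are $O(\delta^{k-j}\eta^{-2j})$ as $\eta\downarrow0$, uniformly in $y'$. For $j\le k-1$ this is $o(\eta)$. By induction on $j$, each of these derivatives is therefore differentiable on the hyperplane $\eta=0$, with derivative zero. Thus $R$ is $k$ times differentiable everywhere, and $R=o(|y|)$.

Add $R(y)$ to the last complex component of $M(a,b)y$, and call the result $\tilde M$. Then
$$\tilde M\neq0\quad\text{whenever }\eta>0 .\tag{3}$$
Indeed, if its first $3k+1$ components vanish, then by (1) the last one is $\eta\varphi_\delta(a,b)\ne0$. Formula (2) remains valid with $\tilde M$ in place of $M(a,b)y$.

Let $Z_\pm$ be the set of states $x_3$ reached with $|x_0|\le1$, $\eta\ge0$ and $\pm s\ge0$. These sets are compact and contain $0$. We claim that they have no common point $x$ with $x^1>0$.

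Any process reaching such a point has $\eta>0$ and $s(\lambda-\mu)>\frac12$. The process with $s>0$ has $\lambda>\mu+\frac12\ge\frac14$, so $x'\ne0$ by (3). Since $x^3=sx^2$ holds for both a positive and a negative $s$, we have $x^2=0$. The process with $s<0$ has $\mu>\frac14$, hence $\lambda=0$, hence $x'=0$. This contradiction proves the claim.

Take $R^*$ from Remark 1 and add $R^*(x_3)$ to $x_4^3$. Consider a process with $|x_0|\le1$, $\eta\ge0$, $x_4^1>0$ and $x_4^2=0$. Then $s\neq 0$, $c=x_3^2/x_3^1$, and
$$x_4^3=s\,(x_3^2)^2/x_3^1+R^*(x_3).$$
The first term is zero or has the sign of $s$. By the claim, the second has strictly that sign. So the process is infeasible, and the zero trajectory is locally optimal.

*(b)* Take any $C^k$ problem with these data, and apply Lemma 3. Set the unused components of $\xi_0$ to zero, and consider two families of processes:
$$
\begin{aligned}
(+)&\quad y=(1,y'),\quad \lambda=1,\quad s=1,\\
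(-)&\quad y=(\eta,0),\quad a=b=0,\quad \mu=1,\quad s=-1 .
\end{aligned}
$$
By (2), their rescaled states $x_3/\varepsilon$ converge in $C^k$ to
$$\big(\tfrac12-\mu,\ \mu,\ \mu,\ M(a,b)(1,y')\big)\quad\text{and}\quad\big(\eta(\tfrac12-\lambda),\ \eta\lambda,\ -\eta\lambda,\ 0\big).\tag{4}$$

Regard the difference of the two rescaled states as a function of $(a,b)\in S$ and $\zeta=(\mu,\lambda,\eta,y')$. In the limit, its first $3k+4$ components vanish at $\zeta_0=(0,0,1,Y(a,b))$. Their Jacobian in $\zeta$ at this point is block diagonal. One block is triangular with unit diagonal, and the other is the nonsingular matrix
$$\begin{pmatrix}-1&1&-\frac12\\1&-1&0\\1&1&0\end{pmatrix}.$$
Lemma 1 gives $\zeta_\varepsilon(a,b)\to\zeta_0(a,b)$ in $C^k(S)$ at which these components vanish exactly. By (1), the remaining complex component then tends to $\varphi$ in $C^k(S)$. By Lemma 2(i), it has a zero. Thus, for all small $\varepsilon$, a process of family $(+)$ and a process of family $(-)$ reach the same state at time $3$.

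Starting from these two processes, increase $\mu$ to $\frac14$ in the first and $\lambda$ to $\frac14$ in the second. We obtain a bounded continuous path $\xi(\tau)$, $-1\le\tau\le1$, of rescaled reachable states. By (4),
$$(\xi^1,\xi^2,\xi^3)=\big(\tfrac12-\tfrac{|\tau|}4,\ \tfrac{|\tau|}4,\ \tfrac\tau4\big)+o(1).$$
The last stage gives a continuous map on $[-1,1]\times[-2,2]$,
$$G(\tau,c)=g(x_4)/\varepsilon=(c\xi^1-\xi^2,\ c\xi^3)+o(1).$$
The function $G^1$ has opposite signs on the sides $c=\pm2$. The function $\xi^1G^2-\xi^3G^1=\xi^2\xi^3+o(1)$ has opposite signs on the sides $\tau=\pm1$. By the Poincaré–Miranda theorem, two such functions have a common zero. There $G=0$, since $\xi^1>0$.

The corresponding process has $q_0(x_0)/\varepsilon=-1+o(1)$ and $g_0(x_4)/\varepsilon\ge\frac14+o(1)$, and its states are $O(\varepsilon)$. So the zero trajectory is not locally optimal. ∎

**Remark 2:** If the number of terminal constraints may grow with $k$, one stage suffices: maximize $\eta$ subject to $M(a,b)y=0$. Statement (a) then follows from (3), and (b) from Lemmas 1, 2 and 3. The other three stages serve to replace $3k+3$ equations by two.

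## III. An extension

The device of two sheets also separates infinitely differentiable problems from analytic ones. This time the sheets are disjoint, but they are placed so that no analytic function can take opposite signs on them. The placement is a familiar obstruction to separation in real algebraic geometry.

**Theorem 3:** There are homogeneous data, with $n=8$, $T=3$, three inequality constraints and two terminal equality constraints, that are realizable with $C^\infty$ functions but are not realizable in the analytic class.

**Proof:** Let $X=\mathbb R^8$, and let $(\eta,a,b,y)$ be the first four components of $x_0$. The model is
$$
\begin{aligned}
x_1&=(\eta,\ a,\ b,\ y,\ sy,\ sa+d\eta,\ -db,\ s\eta+b), && s,d\in[-1,1],\\
x_2&=(x_1^1,\dots,x_1^5,\ \nu x_1^1), && \nu\in[-1,1]^3,\\
x_3&=(x_2^1,\ cx_2^1-x_2^4,\ cx_2^5,\ 0,\dots,0), && c\in[-2,2].
\end{aligned}
$$
We maximize $x_3^1$ subject to $x_1^6,x_1^7,x_1^8\ge0$ and $x_3^2=x_3^3=0$.

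For the $C^\infty$ realization, replace the inequalities by $x_1^j\ge|x_1|^2$. A feasible process with $\eta>0$ then has
$$sa+d\eta>0,\qquad db<0,\qquad s\eta+b>0 .$$
So $b\neq0$. If $b>0$ then $sa>0$, and if $b<0$ then $s>0$. Hence either $s<0$ and $a<0<b$, or else $s>0$ and one of $a>0$, $b<0$ holds.

Apply Remark 1 to $Z_-=\{a\le0\le b\}$ and $Z_+=\{a\ge0\}\cup\{b\le0\}$, and add $R^*(x_2^2,x_2^3)$ to $x_3^3$. When $x_3^2=0$, we get $x_3^3=sy^2/\eta+R^*(a,b)\ne0$. Thus the zero trajectory is optimal.

Now suppose that an analytic problem realizes the data. Let $B=[-1,1]\times[-1,2]$, and start at time $2$ from
$$\varepsilon\,(1,a,b,y,z,0,0,0),\qquad (a,b)\in B,\quad |y|\le1,\quad |z|\le2 .\tag{5}$$
By Lemma 3, $g(x_3)/\varepsilon$ is analytic and equals $(c-y,\,cz)$ at $\varepsilon=0$. By Lemma 1, the first terminal equation can be solved for $c$. The second then reads $W=0$, where $W=yz+O(\varepsilon)$ is analytic in $(\varepsilon,a,b,y,z)$. By Lemma 1 again, $W$ has a critical point in $(y,z)$ near $0$, and the critical value $V(\varepsilon,a,b)$ is analytic near $\{0\}\times B$.

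Put
$$O_+=\big((0,1)\times(1,2)\big)\cup\big((-1,1)\times(-1,0)\big),\qquad O_-=(-1,0)\times(1,2).$$
We claim that for each $(a,b)\in O_\pm$,
$$\pm V(\varepsilon,a,b)>0\quad\text{for all small }\varepsilon>0 .\tag{6}$$

On the three rectangles, in the order written, take $(s,d)=(1,-a/2)$, $(1,1)$ and $(-1,a/2)$. With $\eta=1$, the three inequalities of the model hold strictly. Apply Lemma 1, with $\nu$ and the first four components of $\xi_0$ as unknowns, to match all components of (5) other than $z$. We obtain a continuous curve $z=\pm y+o(1)$, $|y|\le1$, of states (5) that are reached while satisfying the inequality constraints. The objective along it is $\varepsilon+o(\varepsilon)$. By local optimality, $W$ has no zero on this curve.

For $O_+$, $W$ is close to $1$ at the ends of the curve, so it is positive throughout. The function $(\partial_y+\partial_z)W=y+z+O(\varepsilon)$ changes sign along the curve. Its zero set $\Gamma$ is a graph $z=-y+O(\varepsilon)$ through the critical point. Along $\Gamma$ we have $W=-y^2+O(\varepsilon)$ in $C^2$, so $W$ is concave there and $W\le V$. Since the curve meets $\Gamma$, we get $V>0$. For $O_-$, replace $z$ by $-z$ and $W$ by $-W$. This proves (6).

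By (6), $V$ is not identically zero. Let $\varepsilon^jV_j(a,b)$ be the first nonzero term of its expansion. Then $V_j\ge0$ on $O_+$ and $V_j\le0$ on $O_-$. Near the segment $a=0$, write $V_j=a^lU(a,b)$, where $U$ is analytic and $U(0,\cdot)$ has only isolated zeros. For $1<b<2$, the signs of $V_j$ force $l$ to be odd. For $-1<b<0$, they force $l$ to be even. This is a contradiction. ∎

## IV. A Realization Property

We close with two cases in which data realizable in class $D$ are realizable by polynomials. In these cases, all of the classes above have the same first order necessary conditions. The first result shows that two terminal equality constraints is the least number possible in Theorems 2 and 3.

**Theorem 4:** Homogeneous data with $m\le1$ that are realizable in class $D$ are realizable with polynomial functions.

**Proof:** Write $J_t=\{0\}\times\mathcal A_t$, and choose $A_t^\circ$ in the relative interior of $\mathcal A_t$. For
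$$p=(\xi_0,A_0,\dots,A_{T-1})\in X\times\textstyle\prod_t\operatorname{aff}\mathcal A_t,$$
let $\xi_{t+1}=A_t\xi_t$ and $E(p)=\nabla g\,\xi_T$. Call $p$ *improving* if $\nabla g_0\,\xi_T>0$ and $\nabla q_t\,\xi_t<0$ for all $t$.

Define a polynomial problem with the given data by $\Omega_t=\mathcal A_t$ and
$$f_t(x,A)=\big((1-|x|^2)A+|x|^2A_t^\circ\big)x,\qquad q_t^i(x)=\nabla q_t^i\,x+|x|^2 .$$
Take $g_0$ and $g$ linear, except that $|x|^2$ is added to $g$ if $m=1$ and $E\equiv0$.

Suppose that a feasible process with all $|x_t|<1$ has $g_0(x_T)>0$. Then no $x_t$ is zero. So the trajectory is that of an improving $p$ whose matrices all lie in the relative interiors of the $\mathcal A_t$. In the exceptional case $g(x_T)=|x_T|^2\ne0$, contrary to feasibility. If $m=0$, Lemma 3 applied to $p$ shows that the data are not realizable in class $D$, contrary to hypothesis.

There remains the case $m=1$, $E\not\equiv0$, $E(p)=0$. In affine coordinates on the factors, $E$ has degree at most one in each variable, so it is harmonic. It therefore takes both signs in every neighborhood of $p$. Hence there is a segment of improving points of $X\times\prod\mathcal A_t$ with $E$ of opposite signs at its ends.

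In any problem of class $D$ with these data, Lemma 3 and the intermediate value theorem now give arbitrarily small feasible trajectories with $g_0(x_T)>0$. This is again contrary to hypothesis. ∎

**Theorem 5:** Suppose that there are no constraints $q_t$ for $t<T$. Suppose also that each $J_t$ is a polytope with exactly one point of the form $(0,A_t)$. Then the following are equivalent:

(a) the data are realizable in class $D$;

(b) the discrete maximum principle holds: there are $\beta_0\ge0$, $\beta$ and $\lambda\le0$, not all zero, such that the vectors
$$p_T=\beta_0\nabla g_0+\beta\nabla g+\lambda\nabla q_T,\qquad p_t=p_{t+1}A_t$$
satisfy $p_0X=0$ and $p_{t+1}w\le0$ for all $(w,A)\in J_t$;

(c) the data are realizable with polynomial functions.

**Proof:** Clearly (c) implies (a).

Assume (a). We may replace $g_0$ by a continuous local minorant, and $q_T$ by a continuous local majorant, with the same values and gradients at $0$. At each stage, mix the optimal control with controls giving the vertices of $J_t$, using small weights $\theta_{tj}\ge0$. This gives a nonlinear program in $(x_0,\theta)$ with a local maximum at $0$. Its functions are continuous near $0$ and differentiable at $0$. Under these assumptions, Halkin's theorem [4] supplies Fritz John multipliers. If $(\beta_0,\beta,\lambda)$ were zero, the multipliers of $\theta\ge0$ would be zero too. Written out, the Fritz John conditions are (b).

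Assume (b). For a constant $C>0$, take $\Omega_t=J_t$ and
$$f_t(x,(w,A))=w+Ax-C|x|^2p_{t+1},$$
$$g_0=\nabla g_0\,x-C|x|^2,\qquad g=\nabla g\,x-C|x|^2\beta,\qquad q_T^i=\nabla q_T^i\,x+C|x|^2 .$$
Let $\kappa=\beta_0+|\beta|^2+\sum|\lambda^i|>0$. For a process with controls $(w_t,B_t)$, the adjoint equations give
$$\beta_0g_0+\beta g+\lambda q_T=\sum_tp_{t+1}\big(w_t+(B_t-A_t)x_t\big)-C\sum_t|p_{t+1}|^2|x_t|^2-C\kappa|x_T|^2 .$$

Hoffman's error bound [5], applied to the polytope $J_t$ and the equation $w=0$, gives $|B_t-A_t|\le L|w_t|$ for some $L$. When all $|x_t|\le1/C$, the dynamics bound $|w_t|$ by a fixed multiple of $|x_t|+|x_{t+1}|$. So the $t$th term of the first sum is at most $L'(|x_t|^2+|x_{t+1}|^2)$, with $L'$ independent of $C$.

This term is absent when $p_{t+1}=0$. When $p_{t+1}\ne0$, all later adjoint vectors are nonzero as well, so the negative terms absorb it. For large $C$, the right side is therefore at most $-|x_T|^2$. A feasible process with $g_0(x_T)>0$ would have $x_T\ne0$ and a nonnegative left side. Hence (c) holds. ∎

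**Remark 3:** Theorem 1 shows that homogeneity cannot be omitted from Theorem 4, nor uniqueness of $A_t$ from Theorem 5. We have not characterized the data realizable in class $C^k$ in general. We also do not know whether Theorem 2 holds with a state dimension independent of $k$.

## References

1. J. Blot and T.-N. Ngo, "Lightening of assumptions for Pontryagin principles in infinite horizon and discrete time," arXiv:1601.08147 (2016).
2. F. J. Gould and J. W. Tolle, "A necessary and sufficient qualification for constrained optimization," *SIAM J. Appl. Math.* 20 (1971), 164–172.
3. H. Halkin, "A maximum principle of the Pontryagin type for systems described by nonlinear difference equations," *SIAM J. Control* 4 (1966), 90–111.
4. H. Halkin, "Implicit functions and optimization problems without continuous differentiability of the data," *SIAM J. Control* 12 (1974), 229–236.
5. A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
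6. J. Ize, "Necessary and sufficient conditions for multiparameter bifurcation," *Rocky Mountain J. Math.* 18 (1988), 305–337.
7. B. Kaśkosz and S. Łojasiewicz, Jr., "A maximum principle for generalized control systems," *Nonlinear Anal.* 9 (1985), 109–130.
8. T. L. Magnanti, "Non-linear programming and the maximum principle for discrete time optimal control problems," M.I.T. report OR 018-73 (1973); *R.A.I.R.O. Recherche Opérationnelle* 9, V-3 (1975), 75–91.
9. M. J. Mardanov and T. K. Melikov, "On necessary optimality conditions for discrete control systems," *Bull. Irkutsk State Univ. Ser. Math.* 31 (2020), 49–61.
10. C. P. Simon and C. J. Titus, "Removing index-zero singularities with $C^1$ perturbations," in *Dynamical Systems, Warwick 1974*, Lecture Notes in Math. 468, Springer, 1975.
11. "Krasnosel'skii's bifurcation theorem for several-parameter families," arXiv:2612.50426.
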